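\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathtools}
\usepackage{fullpage}
\usepackage{hyperref}

\def\C{\mathbb{C}}
\def\Ch{\widehat{\mathbb{C}}}
\def\la{\lambda}
\def\T{\mathsf{T}}
\def\e{\mathbf{e}}
\def\cO{\mathcal{O}}
\def\cR{\mathcal{R}}
\def\cM{\mathcal{M}}
\def\cP{\mathcal{P}}
\def\cK{\mathcal{K}}
\def\cV{\mathcal{V}}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ord}{ord}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Factoring a regular rational matrix with bounded structural indices into sections of bounded degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that every square rational matrix with nonzero determinant has a minimal cascade factorization in which the McMillan degrees of the sections are bounded in terms of two numbers only: the size $m$ of the matrix, and the largest modulus $\ell$ of the structural indices in its local Smith-McMillan forms. The number of poles and zeros, their positions and their root vectors are arbitrary, and poles may coalesce with zeros. If there is no pole or zero at infinity, real and $J$-unitary structure can be preserved. The bound is not explicit in general. For unstructured sections, the best bound has order $\ell^2$ when $m=2$, and it is at least $(\ell-1)^{m/2}$ for every even $m$. We also prove a matrix version of the Steinitz rearrangement lemma. It shows that sections of degree at most $m^2\ell(1/\varepsilon+3/2)$ suffice if the total degree may exceed its minimum by a factor $1+\varepsilon$.
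\end{abstract}

\section{Introduction}

A standard way to implement a linear system of high order is to connect systems of low order in series. For a transfer matrix $R(\la)\in\C(\la)^{m\times m}$ that is regular, meaning $\det R(\la)\not\equiv0$, this amounts to a factorization $R(\la)=R_1(\la)\cdots R_s(\la)$ into $m\times m$ rational matrices, called sections. The cascade is minimal if the McMillan degrees of the sections add up to that of $R(\la)$, so that it has no superfluous states. A scalar function is always a minimal product of sections of degree one. This fails for matrices: $\begin{bsmallmatrix}1&\la^{-2}\\0&1\end{bsmallmatrix}$ has degree two and no nontrivial minimal factorization. How small the sections can be made is therefore a basic question of cascade synthesis.

Minimal cascades were studied through the local structure at the poles and zeros in \cite{VanD78}, and they were characterized by pairs of complementary invariant subspaces in \cite{BGKV80}; see also \cite{VDD81} and the monograph \cite{BGKR08}. This characterization does not tell whether suitable subspaces exist. They do when all the poles, or all the zeros, are of first order, and then sections of degree one suffice \cite{BGKV80}. Similarly, a monic polynomial matrix is a product of linear factors if its partial multiplicities are at most one \cite{GLR82}, or even at most two \cite{Kru92}. If minimality is given up, a regular rational matrix of degree $\delta\ge1$ is a product of at most $2\delta-1$ sections of degree one \cite[Chapter 10]{BGKR08}. When poles and zeros of higher order are both present, we know of no earlier general bound on the sections of a minimal cascade, other than $\delta$ itself.

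The orders of the poles and zeros are recorded by the structural indices of the local Smith-McMillan forms. These can be read from block Toeplitz matrices of Laurent coefficients \cite{vdv}, and Noferini and Van Dooren \cite{NofV23} showed that the same matrices yield the root vectors, also where a pole and a zero coalesce. In this paper we show that the structural indices control the cascade problem. If $R(\la)$ is regular of size $m$ and all its structural indices lie in $[-\ell,\ell]$, then it has a minimal factorization into sections of degree at most a number $D(m,\ell)$ that does not depend on the degree of $R(\la)$. No genericity is assumed. It follows that a monic polynomial matrix of bounded size with bounded partial multiplicities is a product of monic factors of bounded degree. There are also real and $J$-unitary versions, for matrices with no pole or zero at infinity. The proof expresses the possibility of splitting off a set of poles and zeros by universal polynomials in the Toeplitz data of that set, and then applies a finiteness theorem for polynomial ideals that goes back to Cohen \cite{Coh67}.

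This argument gives no value for $D(m,\ell)$, so we complement it with three explicit results. First, the optimal $D(2,\ell)$ has order $\ell^2$. Second, for even $m$ it is at least $(\ell-1)^{m/2}$, and for fixed even $m$ it grows at least like $\ell^m$. Third, this exponential growth disappears if a fraction $\varepsilon$ of additional states is allowed: sections of degree at most $m^2\ell(1/\varepsilon+3/2)$ are then enough. The last result comes from an extension of the Steinitz lemma to Wiener-Hopf indices.

Section \ref{Sec:background} collects the definitions and the standard facts that we need. The main theorem, its consequences and the case $m=2$ are in Section \ref{Sec:minimal}. Section \ref{Sec:nearly} treats nearly minimal cascades, and Section \ref{Sec:examples} gives the examples behind the lower bounds. Section \ref{Sec:conclusion} lists what remains open, and the finiteness theorem is proved in Appendix A.

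\section{Background and definitions}\label{Sec:background}

\subsection{Structural indices and minimal factorizations}

Let $\Ch=\C\cup\{\infty\}$. We put $\pi_x=\la-x$ for $x\in\C$ and $\pi_\infty=1/\la$. We write $\ord_x$ for the order of a rational function at $x\in\Ch$, and $\cO_x$ for the ring of rational functions with no pole at $x$. The orders of a nonzero rational function add up to zero over $\Ch$. A square matrix is \emph{invertible at $x$} if both it and its inverse have entries in $\cO_x$. We usually omit the argument $\la$.

At each $x\in\Ch$, a regular $R\in\C(\la)^{m\times m}$ has a local Smith-McMillan form \cite{kailath,NofV23}
\begin{equation}\label{local}
R=M_1\diag(\pi_x^{\sigma_{x,1}},\ldots,\pi_x^{\sigma_{x,m}})M_2,\qquad \sigma_{x,1}\le\cdots\le\sigma_{x,m},
\end{equation}
with $M_1$ and $M_2$ invertible at $x$. The integers $\sigma_{x,i}$ are the structural indices. The point $x$ is a pole if some index is negative and a zero if some index is positive, and it may be both. Let $\Omega(R)\subset\Ch$ be the finite set of poles and zeros, and put
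$$
\omega_x:=\sum_i\sigma_{x,i}=\ord_x\det R,\qquad d_x(R):=\sum_i|\sigma_{x,i}|.
$$
The pole multiplicity at $x$ is the sum of the moduli of the negative indices, and the McMillan degree $\delta(R)$ is the sum of all pole multiplicities. Since $\sum_x\omega_x=0$, we have
\begin{equation}\label{degree}
\delta(R)=\delta(R^{-1})=\frac12\sum_{x\in\Ch}d_x(R).
\end{equation}

\begin{definition}
For positive integers $m$ and $\ell$, let $\cR(m,\ell)$ be the set of regular $m\times m$ rational matrices whose structural indices, at all points of $\Ch$, lie in $[-\ell,\ell]$. Equivalently, no entry of $R$ or of $R^{-1}$ has a pole of order greater than $\ell$.
\end{definition}

\begin{definition}
A factorization $R=R_1\cdots R_s$ into regular $m\times m$ rational matrices is minimal if $\delta(R)=\sum_j\delta(R_j)$. It is separated if the sets $\Omega(R_j)$ are pairwise disjoint. A nonconstant $R$ is irreducible if it has no minimal factorization into two nonconstant factors. We denote by $D(m,\ell)$ the least number, a priori possibly infinite, such that every $R\in\cR(m,\ell)$ has a minimal factorization with $\delta(R_j)\le D(m,\ell)$ for all $j$.
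\end{definition}

In a separated factorization, $R_j$ has the same structural indices as $R$ at each point of $\Omega(R_j)$. Hence such a factorization is minimal, and its factors belong to $\cR(m,\ell)$ if $R$ does.

The pole multiplicity at $x$ is the largest order of a pole at $x$ among the minors of all sizes. By the Cauchy-Binet formula it is subadditive under products. Applying this also to the inverses gives
\begin{equation}\label{subadd}
d_x(R_1R_2)\le d_x(R_1)+d_x(R_2).
\end{equation}
In a minimal factorization all these inequalities must be equalities. In particular, a factor can then have a pole only where $R$ has a pole, and a zero only where $R$ has a zero.

All these notions are invariant under M\"obius changes of the variable, so we can move any point outside $\Omega(R)$ to infinity.

\subsection{Partial indices and splitting sets}\label{Subs:partial}

In this subsection we assume $\infty\notin\Omega(R)$. The degree of a rational vector is $\deg f=-\min_i\ord_\infty f_i$, and $f$ is strictly proper if $\deg f<0$. A regular matrix $G$ is column reduced, with column degrees $\kappa_1,\ldots,\kappa_m$, if $G\diag(\la^{-\kappa_1},\ldots,\la^{-\kappa_m})$ is invertible at $\infty$. In that case
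\begin{equation}\label{predict}
\deg(Gp)=\max_i\,(\kappa_i+\deg p_i)\qquad\text{for all }p\in\C[\la]^m.
\end{equation}
Every regular rational matrix can be made column reduced by a unimodular right factor. For polynomial matrices this is standard \cite{kailath}, and the general case follows by clearing a scalar denominator.

For an integer array $t=(t_{x,i})$, where $x\in\Omega(R)$ and $1\le i\le m$, let $\Lambda_t$ be the diagonal matrix with entries $\prod_x(\la-x)^{t_{x,i}}$. The global Smith-McMillan form reads $R=U\Lambda_\sigma V$, with $U$ and $V$ unimodular. Choose a unimodular $W_t$ that makes $U\Lambda_tW_t$ column reduced, and write
\begin{equation}\label{Gt}
R=G_tH_t,\qquad G_t:=U\Lambda_tW_t,\qquad H_t:=W_t^{-1}\Lambda_{\sigma-t}V,\qquad \cM_t:=G_t\,\C[\la]^m=U\Lambda_t\,\C[\la]^m.
\end{equation}
The column degrees $\kappa_i(t)$ of $G_t$ add up to $\deg\det G_t=\sum_{x,i}t_{x,i}$.

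Given a finite set $S\subset\C$, take $t_{x,i}=\sigma_{x,i}$ for $x\in S$ and $t_{x,i}=0$ otherwise. We denote the resulting objects by $G_S$, $H_S$, $\cM_S$ and $\kappa_i(S)$. Since $G_S$ is invertible on $\C\setminus S$ and $H_S$ is invertible on $S$,
\begin{equation}\label{module}
\cM_S=\{f\in\C(\la)^m \;:\; R^{-1}f\in\cO_x^m\text{ for }x\in S,\quad f\in\cO_x^m\text{ for }x\in\C\setminus S\}.
\end{equation}
We call the $\kappa_i(S)$ the \emph{partial indices} of $S$. By \eqref{predict} and \eqref{module} they are determined by $R$ and $S$, up to their order. Apart from a sign convention, they are the Wiener-Hopf indices of $R$ for a contour that separates $S$ from the other poles and zeros \cite{ClaG81}.

\begin{definition}
A finite set $S\subset\C$ splits $R$ if $R=GH$, with $G$ and $H$ regular, $\Omega(G)\subseteq S$ and $\Omega(H)\cap S=\emptyset$.
\end{definition}

The next lemma is a form of the classical criterion for canonical factorization.

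\begin{lemma}\label{Lem:split}
Let $R$ be regular with $\infty\notin\Omega(R)$, and let $S\subset\C$ be finite. The following are equivalent:
\begin{enumerate}
\item $S$ splits $R$;
\item $\sum_{x\in S}\omega_x=0$, and $\cM_S$ contains no nonzero strictly proper vector;
\item all the partial indices of $S$ are zero.
\end{enumerate}
In that case the left factor $G$ is unique up to a constant right factor.
\end{lemma}
\begin{proof}
If $S$ splits $R$, then $\sum_{x\in S}\omega_x=\sum_{x\in\Ch}\ord_x\det G=0$. Moreover, for a strictly proper $f\in\cM_S$, the vector $G^{-1}f$ has no poles and vanishes at $\infty$, so $f=0$. If the second condition holds, the degrees of the columns of $G_S$ are nonnegative and have sum zero, which gives the third. If the third holds, $G_S$ is invertible at $\infty$, and $R=G_SH_S$ shows that $S$ splits $R$. Finally, if $GH=G'H'$ are two such factorizations, then $G^{-1}G'=H(H')^{-1}$ has no pole in $\Ch$ and is therefore constant.
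\end{proof}

\section{Constructing a minimal cascade}\label{Sec:minimal}

In this section we show that a matrix in $\cR(m,\ell)$ with sufficiently many poles and zeros is always split by a proper nonempty subset of them.

\subsection{A Toeplitz rank test}

Let $R\in\cR(m,\ell)$ with $\infty\notin\Omega(R)$. At a point $x\in\C$, expand $R^{-1}=\sum_{i\ge-\ell}Q_{x,i}(\la-x)^i$. If $f=\sum_{i\ge-\ell}f_{x,i}(\la-x)^i$, then $R^{-1}f$ has no pole at $x$ exactly when
\begin{equation}\label{Toeplitz}
\left[\begin{array}{cccc}
Q_{x,-\ell}&Q_{x,-\ell+1}&\ldots&Q_{x,\ell-1}\\
&Q_{x,-\ell}&\ddots&\vdots\\
&&\ddots&Q_{x,-\ell+1}\\
&&&Q_{x,-\ell}
\end{array}\right]
\left[\begin{array}{c}f_{x,\ell-1}\\ \vdots\\ f_{x,-\ell+1}\\ f_{x,-\ell}\end{array}\right]=0.
\end{equation}
This is the block Toeplitz matrix of \cite{vdv,NofV23}, formed for $R^{-1}$.

Let $S\subset\C$ have $k\ge1$ points. The strictly proper vectors with poles only in $S$, all of order at most $\ell$, are the vectors
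\begin{equation}\label{partial}
f=\sum_{y\in S}\sum_{j=1}^{\ell}f_{y,-j}(\la-y)^{-j},\qquad f_{y,-j}\in\C^m.
\end{equation}
Their remaining coefficients at $x\in S$ are
\begin{equation}\label{Taylor}
f_{x,i}=\sum_{y\in S\setminus\{x\}}\sum_{j=1}^{\ell}\binom{-j}{i}(x-y)^{-j-i}f_{y,-j},\qquad i\ge0.
\end{equation}
Substituting \eqref{Taylor} in \eqref{Toeplitz}, for every $x\in S$, gives $2m\ell k$ linear equations in the $m\ell k$ entries of the vectors $f_{y,-j}$. Let $\Gamma_S$ be the matrix of this system. It plays the role of the null-pole coupling matrix of \cite{BGR90}.

\begin{lemma}\label{Lem:test}
The set $S$ splits $R$ if and only if $\sum_{x\in S}\omega_x=0$ and $\Gamma_S$ has full column rank.
\end{lemma}
\begin{proof}
A vector $f\in\cM_S$ has poles of order at most $\ell$ at the points of $S$, because $f=R(R^{-1}f)$. By \eqref{module}, the strictly proper vectors of $\cM_S$ are therefore the vectors \eqref{partial} whose coefficients lie in $\ker\Gamma_S$. Now apply Lemma \ref{Lem:split}.
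\end{proof}

The test uses only the \emph{local data}
\begin{equation}\label{data}
(x,\ \omega_x,\ Q_{x,-\ell},\ldots,Q_{x,\ell-1})\in\C^{2+2\ell m^2}
\end{equation}
of the points of $S$, and the number of these parameters per point is independent of $\delta(R)$. These two facts drive the next proof.

\subsection{Bounding the sections}

To be able to preserve symmetries later, we allow the poles and zeros to be tied together in small groups.

\begin{theorem}\label{th:main}
For all positive integers $m$, $\ell$ and $b$ there is an integer $N=N(m,\ell,b)$ with the following property. Let $R\in\cR(m,\ell)$, and let $\Omega(R)$ be partitioned into groups of at most $b$ points. Then $R$ has a separated factorization $R=R_1\cdots R_s$ in which each $\Omega(R_j)$ is a union of at most $N$ groups. In particular,
$$
D(m,\ell)\le\tfrac12\,m\ell\,N(m,\ell,1)<\infty.
$$
\end{theorem}
\begin{proof}
We first turn Lemma \ref{Lem:test} into polynomials that do not depend on $R$. Let $v_1,v_2,\ldots$ be disjoint lists of $c=b(2+2\ell m^2)$ indeterminates. Each list stands for the local data \eqref{data} of $b$ points. Fix $j\ge1$ and put $k=bj$. The lists $v_1,\ldots,v_j$ contain $k$ positions $x_1,\ldots,x_k$, and $k$ orders of the determinant, whose sum we call $\omega$. Let $\Gamma$ be the matrix obtained from \eqref{Toeplitz} and \eqref{Taylor} with these indeterminates, and put $\Delta=\prod_{i<i'}(x_i-x_{i'})$. The differences in \eqref{Taylor} occur in $\Gamma$ with exponents at least $1-2\ell$, so $\Delta^{2\ell}\Gamma$ has polynomial entries. Define
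$$
\cP_j:=\Big\{\mu\cdot\prod_{i=1}^{m\ell k}(\omega^2-i^2)\;:\;\mu\text{ is a minor of order }m\ell k\text{ of }\Delta^{2\ell}\Gamma\Big\}\subset\C[v_1,\ldots,v_j].
$$
Suppose that $R\in\cR(m,\ell)$, that $\infty\notin\Omega(R)$, and that we substitute the local data of $R$ at a set $S$ of $k$ distinct finite points. Then $\Delta\ne0$, and $\omega$ is an integer of modulus at most $m\ell k$. By Lemma \ref{Lem:test},
\begin{equation}\label{criterion}
S\text{ splits }R\quad\Longleftrightarrow\quad\text{some member of }\cP_j\text{ is nonzero at the local data of }S.
\end{equation}
Theorem \ref{th:noether}, which is stated and proved in the Appendix, provides an integer $N\ge1$ such that, for all $n>N$, the set $\cP_n$ is contained in the ideal generated by the polynomials
\begin{equation}\label{generators}
p(v_{i_1},\ldots,v_{i_j}),\qquad p\in\cP_j,\quad 1\le j<n,\quad 1\le i_1<\cdots<i_j\le n.
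\end{equation}
This integer depends only on $m$, $\ell$ and $b$.

Now let $R\in\cR(m,\ell)$ have $n$ groups. We use induction on $n$. If $n\le N$, we take $s=1$. Otherwise, change the variable so that $\infty\notin\Omega(R)$. Enlarge each group to exactly $b$ points by adding distinct finite points outside $\Omega(R)$. The union of all the enlarged groups splits $R$, because $R=R\cdot I$. By \eqref{criterion}, some member of $\cP_n$ is nonzero at its local data. Hence one of the polynomials \eqref{generators} is nonzero there as well. By \eqref{criterion} again, the union of the enlarged groups $i_1,\ldots,i_j$ splits $R$.

We obtain a separated factorization $R=GH$, where $\Omega(G)$ consists of $j$ of the original groups and $\Omega(H)$ consists of the other $n-j$. Both factors lie in $\cR(m,\ell)$ and $1\le j<n$, so the induction hypothesis applies to both. The last assertion follows from \eqref{degree}, since $d_x(R_j)\le m\ell$.
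\end{proof}

The cascade can be found without knowing $N$. Let $b=1$, and suppose that the $n$ points of $\Omega(R)$ are given and finite. Starting from $S=\emptyset$, repeatedly enlarge $S$ to a smallest strictly larger subset of $\Omega(R)$ that passes the test of Lemma \ref{Lem:test}. If $R=GH$ is the factorization for the current set, then Theorem \ref{th:main}, applied to $H$, shows that at most $N$ points have to be added. The search thus reaches $\Omega(R)$ after at most $n^{N+1}$ rank tests in exact arithmetic, which is polynomial in $n$ for fixed $m$ and $\ell$. If $G_0=I,G_1,\ldots,G_s=R$ are the successive left factors, the sections are $R_j=G_{j-1}^{-1}G_j$.

\subsection{Structured matrices and monic polynomial matrices}

Let $J$ be an invertible Hermitian matrix, possibly indefinite. A rational matrix is \emph{$J$-unitary} if $R(-\bar\la)^*JR(\la)=J$; see \cite{AlpG88} for the factorization theory of this class. It is \emph{real} if its entries belong to $\mathbb{R}(\la)$.

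\begin{corollary}\label{Cor:structure}
Let $R\in\cR(m,\ell)$ with $\infty\notin\Omega(R)$. If $R$ is real, or $J$-unitary, or both, then it has a minimal factorization into sections with the same properties, each of degree at most $2m\ell\,N(m,\ell,4)$.
\end{corollary}
\begin{proof}
The real matrices and the $J$-unitary matrices are the fixed points of the maps
$$
G(\la)\mapsto\overline{G(\bar\la)}\qquad\text{and}\qquad G(\la)\mapsto J^{-1}G(-\bar\la)^{-*}J,
$$
respectively. Both maps preserve products and the normalization $G(\infty)=I$. They act on $\Omega(G)$ by $x\mapsto\bar x$ and by $x\mapsto-\bar x$. Apply Theorem \ref{th:main}, taking as groups the orbits of the relevant reflections, which have at most four points. By inserting constant factors, we can assume that $G_j=R_1\cdots R_j$ satisfies $G_j(\infty)=I$ for $j<s$. Each relevant map sends $G_j$ to a normalized left factor of $R$ for the same splitting set. By the uniqueness in Lemma \ref{Lem:split}, it fixes $G_j$. It also fixes $G_0=I$ and $G_s=R$, and hence every $R_j=G_{j-1}^{-1}G_j$. The degree bound follows from \eqref{degree}.
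\end{proof}

\begin{corollary}\label{Cor:monic}
Every monic $m\times m$ polynomial matrix whose partial multiplicities are at most $\ell$ is a product of monic polynomial matrices of degree at most $N(m,\ell,1)$, with pairwise disjoint spectra.
\end{corollary}
\begin{proof}
Let $P$ be the matrix. Choose a monic scalar polynomial $q$ of the same degree, with simple roots that are not eigenvalues of $P$. Then $R=P/q$ belongs to $\cR(m,\ell)$ and $R(\infty)=I$. Take the factorization of Theorem \ref{th:main} with $b=1$, normalized by $R_j(\infty)=I$. The poles of $R_j$ are roots of $q$, and all $m$ structural indices equal $-1$ there. Let $q_j$ be the monic divisor of $q$ with these roots. Then $P_j=q_jR_j$ is a monic polynomial matrix of degree $\deg q_j\le N(m,\ell,1)$, its eigenvalues are the zeros of $R_j$, and $P=P_1\cdots P_s$.
\end{proof}

\subsection{An explicit bound for matrices of size two}

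For $m=2$ we obtain an explicit bound by allowing a pole or a zero to be shared between sections.

\begin{theorem}\label{th:two}
We have $D(2,\ell)\le4\ell^2$. Moreover, every irreducible $2\times2$ rational matrix of degree at least two can be made triangular by constant invertible left and right factors.
\end{theorem}
\begin{proof}
Let $R\in\cR(2,\ell)$ have degree $\delta\ge2$, with $\infty\notin\Omega(R)$. Call an integer array $t$ \emph{admissible} if each $t_{x,i}$ lies between $0$ and $\sigma_{x,i}$ and $\sum t_{x,i}=0$. Its \emph{level} is $\frac12\sum|t_{x,i}|$. Call it \emph{intermediate} if moreover $t\ne0$ and $t\ne\sigma$. If an intermediate array has $\kappa_1(t)=\kappa_2(t)=0$, then $G_t$ and $H_t$ are invertible at $\infty$. By \eqref{degree}, the factorization \eqref{Gt} is then minimal, with two nonconstant factors in $\cR(2,\ell)$. Assume that there is no such array. We show that $R$ is triangular up to constant factors and that $\delta\le4\ell^2$. Both assertions follow, the first one by induction on the degree.

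For each intermediate $t$, one column $g_t$ of $G_t$ now has negative degree and the other has positive degree. By \eqref{predict}, all vectors of degree at most zero in $\cM_t$ lie on the line $F_t=\C(\la)g_t$. Say that an admissible $t'$ is \emph{adjacent} to $t$ if it is obtained by adding $1$ to one entry, say at the point $x$, and subtracting $1$ from another. In that case $(\la-x)\cM_t\subseteq\cM_{t'}$, so
\begin{equation}\label{adjacent}
(\la-x)g_t\text{ is a nonzero vector of degree at most zero in }\cM_{t'}.
\end{equation}
Hence adjacent intermediate arrays have the same line. Every admissible array of positive level is adjacent to one of the next lower level. Any two arrays of level one are connected within that level, by moving first the entry $+1$ and then the entry $-1$. Thus $F_t$ is the same line $F$ for all intermediate $t$.

The arrays $0$ and $\sigma$ are each adjacent to an intermediate array, and we have $\cM_0=\C[\la]^2$ and $\cM_\sigma=R\,\C[\la]^2$. By \eqref{adjacent}, there are nonzero constant vectors $u$ and $v$ with $u\in F$ and $Rv\in F$. So $Rv=\varphi u$ for a scalar rational function $\varphi$, which gives the triangular form. This function has no pole or zero outside $\Omega(R)$, and therefore $\sum_{x\in\Omega(R)}\ord_x\varphi=0$.

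Suppose that a proper nonempty set $S\subset\Omega(R)$ has $\sum_{x\in S}\omega_x=0$. Its array is intermediate, so $\cM_S$ contains a nonzero vector $\psi u$ of negative degree. By \eqref{module}, $\psi$ has no pole in $\C\setminus S$ and $\psi/\varphi$ has no pole in $S$. Hence
$$
0>\deg\psi=\sum_{x\in\C}\ord_x\psi\ge\sum_{x\in S}\ord_x\varphi.
$$
The same holds for $\Omega(R)\setminus S$, and adding the two inequalities gives a contradiction.

So the integers $\omega_x\in[-2\ell,2\ell]$, $x\in\Omega(R)$, have sum zero but no proper nonempty subsum equal to zero. Order them by taking a nonnegative term whenever the current sum is at most zero, and a negative term otherwise. The nonempty partial sums are distinct and lie in $[1-2\ell,2\ell]$. Thus $\Omega(R)$ has at most $4\ell$ points, and \eqref{degree} gives $\delta\le4\ell^2$.
\end{proof}

\section{Constructing a nearly minimal cascade}\label{Sec:nearly}

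If $R$ is diagonal, the vector of partial indices of $S$ is the sum over $x\in S$ of the vectors formed by the orders of the diagonal entries at $x$. The Steinitz lemma, with the constant of Grinberg and Sevast'yanov \cite{GriS80}, then orders the points so that all initial segments have partial indices of modulus at most $m\ell$. For general $R$ the partial indices are not additive in $S$. We show that the same bound holds nevertheless. In Sections \ref{Subs:polytope} and \ref{Subs:order} we fix $R\in\cR(m,\ell)$ with $\infty\notin\Omega(R)$, and write $\Omega=\Omega(R)$ and $\cV=\C(\la)^m$.

\subsection{A polytope of fractional splitting sets}\label{Subs:polytope}

For an $m\times r$ rational matrix $X$ of rank $r$, let $\nu_x(X)$ be the least order at $x$ of its $r\times r$ minors, with $\nu_x(X)=0$ if $r=0$. This number is unchanged by a left factor that is invertible at $x$. A regular right factor $Y$ adds $\ord_x\det Y$ to it. Comparing with one fixed nonzero minor gives
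\begin{equation}\label{product}
\sum_{x\in\Ch}\nu_x(X)\le0,\qquad\text{with equality if }r=m.
\end{equation}
Let $F$ be a $\C(\la)$-subspace of $\cV$ with basis matrix $X$. For $\theta\in[0,1]^\Omega$, extended by zero outside $\Omega$, define
\begin{equation}\label{height}
h_\theta(F):=\sum_{x\in\Ch}\big[(1-\theta_x)\nu_x(X)+\theta_x\nu_x(R^{-1}X)\big]=h_0(F)+\sum_{x\in\Omega}\theta_xw_x(F),
\end{equation}
where $w_x(F):=\nu_x(R^{-1}X)-\nu_x(X)$. Neither $h_\theta(F)$ nor $w_x(F)$ depends on the basis. By \eqref{local}, $-w_x(F)$ lies between the smallest and the largest sum of $\dim F$ structural indices at $x$. In particular,
\begin{equation}\label{wbound}
|w_x(F)|\le\ell\ \text{ if }\dim F=1,\qquad |w_x(F)-w_x(\cV)|\le\ell\ \text{ if }\dim F=m-1.
\end{equation}
Consider the set
$$
\cK:=\{\theta\in[0,1]^\Omega\;:\;h_\theta(\cV)=0,\quad h_\theta(F)\le0\text{ for all subspaces }F\subseteq\cV\}.
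$$
The vector $(w_x(F))_{x\in\Omega}$ takes finitely many values, and for each value only the largest of the nonpositive integers $h_0(F)$ matters. Hence $\cK$ is a convex polytope. By \eqref{product} it contains $(0,\ldots,0)$ and $(1,\ldots,1)$. We call $F$ \emph{tight} at $\theta\in\cK$ if $h_\theta(F)=0$.

The next lemma combines the supermodularity of the degree of a subbundle, familiar from the theory of semistability \cite{Gra84}, with the uncrossing method of combinatorial optimization \cite{LRS11}.

\begin{lemma}\label{Lem:tight}
Let $\theta\in\cK$ and $\Phi=\{x:0<\theta_x<1\}$. The vectors $w(F):=(w_x(F))_{x\in\Phi}$, for $F$ tight at $\theta$, span a space of dimension at most $m$.
\end{lemma}
\begin{proof}
Given subspaces $F$ and $F'$, choose bases $X_0$ of $F\cap F'$, $[X_0,X_1]$ of $F$ and $[X_0,X_2]$ of $F'$. Then $[X_0,X_1,X_2]$ is a basis of $F+F'$, and at every point
\begin{equation}\label{supermod}
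\nu_x([X_0,X_1])+\nu_x([X_0,X_2])\le\nu_x(X_0)+\nu_x([X_0,X_1,X_2]).
\end{equation}
Indeed, a left factor invertible at $x$ brings $[X_0,X_1,X_2]$ to the form $\begin{bsmallmatrix}Y_0&*&*\\0&Y_1&Y_2\end{bsmallmatrix}$ with $Y_0$ square. This reduces \eqref{supermod} to $\nu_x(Y_1)+\nu_x(Y_2)\le\nu_x([Y_1,Y_2])$, which follows from the Laplace expansion.

Inequality \eqref{supermod} also holds for the matrices $R^{-1}X_i$. Summing with the weights in \eqref{height} gives
$$
h_\theta(F)+h_\theta(F')\le h_\theta(F\cap F')+h_\theta(F+F')\le0.
$$
If $F$ and $F'$ are tight, it follows that $F\cap F'$ and $F+F'$ are tight, and that every local inequality with a positive weight is an equality. At $x\in\Phi$ both weights are positive, and so
\begin{equation}\label{modular}
w(F)+w(F')=w(F\cap F')+w(F+F').
\end{equation}
Take a maximal chain $0=F_0\subset\cdots\subset F_r=\cV$ of tight subspaces, so that $r\le m$. For a tight $F$, the subspace $E_i=(F\cap F_i)+F_{i-1}$ is tight and hence equals $F_{i-1}$ or $F_i$. By \eqref{modular},
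$$
w(F\cap F_i)-w(F\cap F_{i-1})=w(E_i)-w(F_{i-1}).
$$
Summing over $i$ shows that $w(F)$ is in the span of $w(F_1),\ldots,w(F_r)$.
\end{proof}

\subsection{Ordering the poles and zeros}\label{Subs:order}

Lemma \ref{Lem:tight} allows us to run the vertex argument of \cite{GriS80} on the polytope $\cK$.

\begin{theorem}\label{th:steinitz}
Let $R\in\cR(m,\ell)$ with $\infty\notin\Omega(R)$. The points of $\Omega(R)$ can be ordered as $x_1,\ldots,x_n$ so that
$$
|\kappa_i(\{x_1,\ldots,x_k\})|\le m\ell\qquad\text{for all }1\le k\le n\text{ and }1\le i\le m.
$$
\end{theorem}
\begin{proof}
We construct sets $\Omega=S_n\supset S_{n-1}\supset\cdots\supset S_1$ with $|S_k|=k$, and points $\theta^k\in\cK$ that vanish outside $S_k$, such that
\begin{equation}\label{defect}
\sum_{x\in S_k}(1-\theta^k_x)=\min(k,m).
\end{equation}
For $k\le m$ we take $\theta^k=0$, and the sets below $S_{\min(n,m)}$ are chosen arbitrarily. If $n>m$, we start with $\theta^n=(1-m/n)(1,\ldots,1)$.

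Suppose that $S_k$ and $\theta^k$ are given, with $k>m$. The points of $\cK$ that vanish outside $S_k$ and have coordinate sum $k-1-m$ form a polytope. It is nonempty, because it contains a multiple of $\theta^k$. Let $\theta$ be one of its vertices. At most $m+1$ coordinates of $\theta$ lie strictly between $0$ and $1$. Otherwise Lemma \ref{Lem:tight} would give a nonzero direction, supported on those coordinates, that preserves the coordinate sum and all tight constraints, and $\theta$ could be moved both ways along it. If all coordinates in $S_k$ were positive, their sum would thus exceed $k-m-1$. So $\theta_x=0$ for some $x\in S_k$, and we put $S_{k-1}=S_k\setminus\{x\}$ and $\theta^{k-1}=\theta$.

Now let $S=S_k$ and $\theta=\theta^k$, and let $\chi$ be the indicator vector of $S$. As $G_S$ is invertible on $\C\setminus S$ and $H_S$ is invertible on $S$, we have
$$
h_\chi(F)=\nu_\infty(X)+\sum_{x\in\C}\nu_x(G_S^{-1}X).
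$$
If $X$ consists of the columns of $G_S$ with indices in a set $I$, this equals $-\sum_{i\in I}\kappa_i(S)$. Let $F$ be spanned by the $i$-th column of $G_S$, and $F'$ by the other columns. Using \eqref{wbound}, \eqref{defect} and $\theta\in\cK$, we get
\begin{align*}
-\kappa_i(S)&=h_\chi(F)=h_\theta(F)+\sum_{x\in S}(1-\theta_x)w_x(F)\le m\ell,\\
\kappa_i(S)&=h_\chi(F')-h_\chi(\cV)=h_\theta(F')+\sum_{x\in S}(1-\theta_x)\big(w_x(F')-w_x(\cV)\big)\le m\ell.\qedhere
\end{align*}
\end{proof}

\subsection{Extracting the sections}

\begin{theorem}\label{th:nearly}
Let $R\in\cR(m,\ell)$, let $\varepsilon>0$, and let $z\in\Ch\setminus\Omega(R)$. There is a factorization $R=R_1\cdots R_s$ into regular $m\times m$ rational matrices such that
$$
\max_j\delta(R_j)\le m^2\ell\Big(\frac1\varepsilon+\frac32\Big),\qquad \sum_{j=1}^s\delta(R_j)\le(1+\varepsilon)\,\delta(R),
$$
and such that no point other than $z$ belongs to two of the sets $\Omega(R_j)$.
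\end{theorem}
\begin{proof}
We may assume that $R$ is nonconstant and $z=\infty$. Order $\Omega(R)$ as in Theorem \ref{th:steinitz}, and put $A=2m^2\ell/\varepsilon$. Cut the list into $s$ consecutive segments, closing a segment as soon as its sum of the numbers $d_x(R)$ reaches $A$, or the list ends. Each segment has sum less than $A+m\ell$, and $(s-1)A\le2\delta(R)$.

Let $G_0=I$ and $G_s=R$. For $0<j<s$ let $G_j=G_S$, where $S$ is the union of the first $j$ segments. Put $R_j=G_{j-1}^{-1}G_j$. This matrix has the structural indices of $R$ on the $j$-th segment, and it is invertible at every other finite point. At infinity, $d_\infty(G_0)=d_\infty(G_s)=0$, while $d_\infty(G_j)=\sum_i|\kappa_i(S)|\le m^2\ell$ for the other $j$. By \eqref{degree} and \eqref{subadd},
$$
\delta(R_j)\le\tfrac12(A+m\ell+2m^2\ell),\qquad \sum_j\delta(R_j)\le\delta(R)+(s-1)m^2\ell,
$$
and both bounds follow.
\end{proof}

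\section{Examples}\label{Sec:examples}

We now construct irreducible matrices of large degree with small structural indices. Let $m$ be even, and read the subscripts $k=1,\ldots,m$ cyclically. Take positive integers $a_k$, $b_k$ and $n_k$ with
\begin{equation}\label{balance}
n_kb_k=n_{k+1}a_{k+1}\quad\text{for all }k,\qquad \gcd(n_1,\ldots,n_m)=1.
\end{equation}
Let $p_k$ be monic polynomials of degrees $n_k$ whose product has only simple roots. Let $i(k)$ be the odd member and $j(k)$ the even member of $\{k,k+1\}$, let $\e_1,\ldots,\e_m$ be the unit vectors, and define
\begin{equation}\label{example}
R=\diag(r_1,\ldots,r_m)\Big(I+\sum_{k=1}^mp_k^{-a_k}\,\e_{i(k)}\e_{j(k)}^\T\Big),\qquad
r_k=\bigg(\frac{p_k^{a_k}}{p_{k-1}^{b_{k-1}}}\bigg)^{(-1)^{k+1}}.
\end{equation}

\begin{theorem}\label{th:example}
The matrix \eqref{example} is irreducible and has degree $\sum_kn_ka_k$. At each root of $p_k$ it has exactly one nonzero structural index, equal to $(-1)^{k+1}(a_k+b_k)$, and it has no other poles or zeros.
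\end{theorem}
\begin{proof}
By \eqref{balance} we have $R(\infty)=I$, and $R$ is invertible away from the roots of the $p_k$. Let $x$ be a root of $p_k$. Write $\pi=\pi_x$, $i=i(k)$ and $j=j(k)$. Put $(\alpha,\beta)=(a_k,b_k)$ if $k$ is odd, and $(\alpha,\beta)=(b_k,a_k)$ if $k$ is even. The product of any two terms of the sum in \eqref{example} is zero, so the terms other than the $k$-th can be removed by a right factor that is invertible at $x$. What remains is the direct sum of a diagonal matrix invertible at $x$ and the following block in the rows and columns $i,j$:
$$
\begin{bmatrix}u_1\pi^{\alpha}&u_2\\0&u_3\pi^{\beta}\end{bmatrix}\quad(k\text{ odd}),\qquad
\begin{bmatrix}u_1\pi^{-\alpha}&u_2\pi^{-\alpha-\beta}\\0&u_3\pi^{-\beta}\end{bmatrix}\quad(k\text{ even}).
$$
Here $u_1,u_2,u_3$ are units of $\cO_x$. This gives the structural indices. The degree is then $\sum_{k\text{ even}}n_k(a_k+b_k)=\sum_kn_ka_k$.

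With $u=u_3/u_2$ and $0\le t\le\alpha+\beta$, put
$$
L_x(t)=\begin{cases}\{f\in\cO_x^m: f_j-u\pi^\beta f_i\in\pi^t\cO_x\}&(k\text{ odd}),\\[2pt]
\cO_x^m+\cO_x\,\pi^{-t}(\e_i+u\pi^\alpha\e_j)&(k\text{ even}).\end{cases}
$$
Then $L_x(0)=\cO_x^m$, and the blocks above show that $L_x(\alpha+\beta)=R\,\cO_x^m$. The quotient of the larger of these two modules by the smaller is isomorphic to $\cO_x/\pi^{\alpha+\beta}\cO_x$. So the $L_x(t)$ are the only $\cO_x$-modules between them.

Let $R=R_1R_2$ be minimal. Both factors are invertible outside $\Omega(R)$. At $x$ they have no pole if $k$ is odd, and no zero if $k$ is even. Hence $R_1\cO_x^m$ lies between $\cO_x^m$ and $R\,\cO_x^m$, and it equals $L_x(t)$ for some $t=t_x$. For every $x\in\Ch$ and $1\le q\le m$, define
$$
s_{x,q}=-\nu_x(R_1^{-1}\e_q)\quad(q\text{ odd}),\qquad s_{x,q}=\nu_x(R_1^\T\e_q)\quad(q\text{ even}).
$$
By \eqref{product},
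\begin{equation}\label{signs}
(-1)^q\sum_{x\in\Ch}s_{x,q}\le0\qquad\text{for all }q.
\end{equation}
For odd $q$, the number $s_{x,q}$ is the least $s$ with $\pi_x^s\e_q\in R_1\cO_x^m$. For even $q$, it is the least order of the $q$-th entry of a vector in $R_1\cO_x^m$. Thus $s_{x,q}=0$ unless $x$ is a root of some $p_k$ and $q\in\{i(k),j(k)\}$. At such a root, with $y_+=\max(y,0)$, the description of $L_x(t)$ gives
$$
(s_{x,i},s_{x,j})=\begin{cases}\big((t-\beta)_+,\ \min(t,\beta)\big)&(k\text{ odd}),\\[2pt]
\big(-\min(t,\alpha),\ -(t-\alpha)_+\big)&(k\text{ even}).\end{cases}
$$
In both cases it follows from \eqref{balance} that
\begin{equation}\label{rigid}
\sum_{q=1}^m\frac{(-1)^qs_{x,q}}{n_qa_q}=\frac1{n_k}\Big(\frac{s_{x,j}}{\beta}-\frac{s_{x,i}}{\alpha}\Big)\ge0,
\end{equation}
with equality only for $t=0$ and $t=\alpha+\beta$. Summing over $x$ and comparing with \eqref{signs}, we see that equality holds everywhere in \eqref{signs} and \eqref{rigid}.

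Each $t_x$ is therefore either $0$ or $a_k+b_k$. Let $n_k'$ be the number of roots of $p_k$ of the second kind. Equality in \eqref{signs} for $q=k+1$ means that $n'_kb_k=n'_{k+1}a_{k+1}$. By \eqref{balance}, the ratio $n_k'/n_k$ is independent of $k$ and is an integer, so it is $0$ or $1$. In the first case $R_1$ is invertible at every point of $\Ch$, and in the second case $R_2$ is. One of the factors is thus constant.
\end{proof}

\begin{corollary}\label{Cor:lower}
Let $m$ be even and $\ell\ge2$.
\begin{enumerate}
\item We have $D(m,\ell)\ge\max\{m,(\ell-1)^{m/2}\}$.
\item For fixed $m$ and $\ell\to\infty$, we have $D(m,\ell)\ge(m-o(1))(\ell/2)^m$. In particular,
$$\big(\tfrac12-o(1)\big)\ell^2\le D(2,\ell)\le4\ell^2.$$
\item There are irreducible $2\times2$ matrices of arbitrarily large degree whose poles all have order two, and also such matrices whose zeros all have order two.
\end{enumerate}
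\end{corollary}
\begin{proof}
For the first item, take $(a_k,b_k,n_k)=(1,\ell-1,(\ell-1)^{k-1})$ for $k\le m/2$, and $(a_k,b_k,n_k)=(\ell-1,1,(\ell-1)^{m-k})$ for $k>m/2$. The degree is a sum of $m$ positive integers, one of which is $(\ell-1)^{m/2}$.

For the second item, let $a_k=b_k$ be the $m$ largest primes not exceeding $\ell/2$, and let $n_k=\prod_{q\ne k}a_q$. The degree is $m\prod_ka_k$, and each $a_k$ is asymptotic to $\ell/2$ by the prime number theorem. The upper bound is Theorem \ref{th:two}.

For the third item, take $m=2$, $(a_1,b_1,n_1)=(a,a,1)$ and $(a_2,b_2,n_2)=(1,1,a)$. This matrix has degree $2a$ and only poles of order two. Its inverse is also irreducible and has only zeros of order two.
\end{proof}

None of the hypotheses behind the finiteness of $D(m,\ell)$ can therefore be dropped. For $\ell\ge2$ the bound must depend on the size, and it is not enough to bound the orders of the poles alone, or of the zeros alone. For $\ell=3$ and even $m$, a minimal cascade may need a section of degree at least $2^{m/2}$, while by Theorem \ref{th:nearly} sections of degree $O(m^2)$ suffice with one percent of additional states.

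\section{Conclusions}\label{Sec:conclusion}

For a regular rational matrix, the size and the largest modulus of a structural index bound the degree of the sections needed in a minimal cascade. Such a cascade can be chosen without sharing any pole or zero between sections, and it is detected by rank tests built from the Toeplitz matrices that determine the local Smith-McMillan forms. We found the order of the optimal bound for matrices of size two, lower bounds for every even size, and a polynomial bound for nearly minimal cascades.

We have no explicit upper bound on $D(m,\ell)$ when $m\ge3$ and $\ell\ge2$, and hence no explicit exponent for the cost of the search in Section \ref{Sec:minimal}. Corollary \ref{Cor:lower} raises the question whether $D(m,\ell)=O(\ell^m)$ for each fixed $m$. All our statements concern exact arithmetic, and the conditioning of the sections remains to be studied.

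\appendix
\renewcommand{\thesection}{A}
\setcounter{theorem}{0}

\section*{Appendix A}

The following result is a form of the Noetherian property of polynomial rings up to increasing relabellings of the variables. It is known: the idea is due to Cohen \cite{Coh67}, and it was developed in \cite{AscH07,HilS12,NagR19}. We include the usual argument to have exactly the form that we need.

We use Higman's lemma \cite{Hig52} for the alphabet $\mathbb{N}^c$ with the componentwise order. It states that every infinite sequence of finite words over this alphabet contains a word $(u_1,\ldots,u_n)$ and a later word $(u'_1,\ldots,u'_{n'})$ such that $u_i\le u'_{\phi(i)}$ for all $i$, for some strictly increasing map $\phi:\{1,\ldots,n\}\to\{1,\ldots,n'\}$.

\begin{theorem}\label{th:noether}
Let $v_1,v_2,\ldots$ be disjoint lists of $c$ indeterminates. For each $j\ge1$, let $\cP_j$ be any subset of $\C[v_1,\ldots,v_j]$. Let $I_n$ be the ideal of $\C[v_1,\ldots,v_n]$ generated by the polynomials \eqref{generators}. Then $\cP_n\subseteq I_n$ for all sufficiently large $n$.
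\end{theorem}
\begin{proof}
Order the indeterminates first by the number of their list and then by their position in it, and order the monomials lexicographically. A strictly increasing map $\phi:\{1,\ldots,n\}\to\{1,\ldots,n'\}$ acts on polynomials by $v_i\mapsto v_{\phi(i)}$. This action preserves the order of monomials. If $n<n'$, it maps both $\cP_n$ and $I_n$ into $I_{n'}$.

Suppose that for infinitely many $n$ there is a polynomial $p_n\in\cP_n\setminus I_n$. All members of the coset $p_n+I_n$ are nonzero. Choose a member $q_n$ whose leading monomial is least. The exponents of that monomial form a word of length $n$ over $\mathbb{N}^c$. By Higman's lemma there are two such values $n<n'$, and a strictly increasing $\phi$, for which the leading monomial of $\phi(q_n)$ divides that of $q_{n'}$. Since $\phi(q_n)\in I_{n'}$, subtracting a suitable multiple of it from $q_{n'}$ gives a member of $p_{n'}+I_{n'}$ with a smaller leading monomial. This contradicts the choice of $q_{n'}$.
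\end{proof}

\begin{thebibliography}{99}

\bibitem{AlpG88} D. Alpay and I. Gohberg, Unitary rational matrix functions, in \emph{Topics in Interpolation Theory of Rational Matrix-valued Functions}, Oper. Theory Adv. Appl. 33, Birkh\"auser, 1988, 175--222.

\bibitem{AscH07} M. Aschenbrenner and C. J. Hillar, Finite generation of symmetric ideals, \emph{Trans. Amer. Math. Soc.} 359 (2007), 5171--5192.

\bibitem{BGR90} J. A. Ball, I. Gohberg and L. Rodman, \emph{Interpolation of Rational Matrix Functions}, Birkh\"auser, 1990.

\bibitem{BGKR08} H. Bart, I. Gohberg, M. A. Kaashoek and A. C. M. Ran, \emph{Factorization of Matrix and Operator Functions: The State Space Method}, Birkh\"auser, 2008.

\bibitem{BGKV80} H. Bart, I. Gohberg, M. A. Kaashoek and P. Van Dooren, Factorizations of transfer functions, \emph{SIAM J. Control Optim.} 18 (1980), 675--696.

\bibitem{ClaG81} K. Clancey and I. Gohberg, \emph{Factorization of Matrix Functions and Singular Integral Operators}, Birkh\"auser, 1981.

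\bibitem{Coh67} D. E. Cohen, On the laws of a metabelian variety, \emph{J. Algebra} 5 (1967), 267--273.

\bibitem{GLR82} I. Gohberg, P. Lancaster and L. Rodman, \emph{Matrix Polynomials}, Academic Press, 1982.

\bibitem{Gra84} D. R. Grayson, Reduction theory using semistability, \emph{Comment. Math. Helv.} 59 (1984), 600--634.

\bibitem{GriS80} V. S. Grinberg and S. V. Sevast'yanov, Value of the Steinitz constant, \emph{Funct. Anal. Appl.} 14 (1980), 125--126.

\bibitem{Hig52} G. Higman, Ordering by divisibility in abstract algebras, \emph{Proc. London Math. Soc.} (3) 2 (1952), 326--336.

\bibitem{HilS12} C. J. Hillar and S. Sullivant, Finite Gr\"obner bases in infinite dimensional polynomial rings and applications, \emph{Adv. Math.} 229 (2012), 1--25.

\bibitem{kailath} T. Kailath, \emph{Linear Systems}, Prentice-Hall, 1980.

\bibitem{Kru92} I. Krupnik, Decomposition of a monic matrix polynomial into a product of linear factors, \emph{Linear Algebra Appl.} 167 (1992), 239--242.

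\bibitem{LRS11} L. C. Lau, R. Ravi and M. Singh, \emph{Iterative Methods in Combinatorial Optimization}, Cambridge University Press, 2011.

\bibitem{NagR19} U. Nagel and T. R\"omer, FI- and OI-modules with varying coefficients, \emph{J. Algebra} 535 (2019), 286--322.

\bibitem{NofV23} V. Noferini and P. Van Dooren, Computing a compact local Smith McMillan form, arXiv preprint, March 2023.

\bibitem{VanD78} J. Vandewalle and P. Dewilde, A local i/o structure theory for multivariable systems and its application to minimal cascade realization, \emph{IEEE Trans. Circuits Syst.} 25 (1978), 279--289.

\bibitem{VDD81} P. Van Dooren and P. Dewilde, Minimal cascade factorization of real and complex rational transfer matrices, \emph{IEEE Trans. Circuits Syst.} 28 (1981), 390--400.

\bibitem{vdv} P. Van Dooren, P. Dewilde and J. Vandewalle, On the determination of the Smith-Macmillan form of a rational matrix from its Laurent expansion, \emph{IEEE Trans. Circuits Syst.} 26 (1979), 180--189.

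\end{thebibliography}

\end{document}
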